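# A Short Convergence Proof for Fast Natural Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layer-wise natural gradient methods make curvature information affordable in deep learning, but their convergence proofs tend to be long calculations. For the fast natural gradient descent (FNGD) method of Ou, Zhu, Huang and Liu, the convergence theorem says that a sufficiently small learning rate $\eta$ reduces the squared residual at the rate $(1-\eta)^k$. We prove this theorem by one short induction, with no auxiliary lemma. A step moves the parameters by at most a fixed multiple of the amount by which it reduces the residual norm, so convergence and confinement to the initial neighborhood follow together. The proof gives the better rate $(1-\eta)^{2k}$ and does not need a constant Gram matrix. It also corrects the explicit learning-rate threshold in the original appendix, at which a linear model can diverge. Our threshold is within a factor of two of the best possible, and is asymptotically optimal as the depth grows.

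## I. Introduction

Natural gradient descent preconditions the gradient with the inverse Fisher information matrix [1]. In a deep network this matrix is too large to invert, so it is commonly replaced by one damped block per layer. Ou, Zhu, Huang and Liu [2] write the resulting update as a weighted sum of per-sample gradients. Their method, FNGD, computes the weights in the first epoch and then reuses them.

The main theorem of [2] concerns the full-batch form of this update with squared error loss. It asserts linear convergence when the layer-wise Gram matrix is constant and positive definite and the Jacobian is stable near initialization. The proof expands the inverse by the Sherman–Morrison–Woodbury (SMW) formula and analyzes the resulting matrices in two lemmas. It then expands the squared residual and bounds each term. A third lemma addresses whether the iterates stay near initialization.

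Most of this work can be avoided by following the residual norm without squaring it. The linearized update is a symmetric contraction, and the nonlinear error is bounded by a multiple of the step length. The triangle inequality combines these two facts. The same bound on the step length then keeps the iterates near initialization. Table I compares the arguments, and Appendix A contains the whole new proof.

**Table I.** Comparison of the two proofs.

| Task | Proof in [2] | This paper |
|---|---|---|
| Matrix estimates | SMW expansion and two eigenvector lemmas | Two elementary inequalities |
| Descent | Cross terms and a quadratic condition on $\eta$ | Triangle inequality |
| Staying near initialization | Separate lemma with a geometric series | Same induction as descent |
| Gram matrix | Constant, with bounded spectrum | Bounded spectrum |
| Factor for the squared residual | $1-\eta$ | $(1-\eta)^2$ |

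Our contributions are the following.

- We give a short, self-contained proof of Theorem 1 of [2], with a weaker hypothesis and a stronger conclusion.
- We show that the explicit threshold in the appendix of [2] is invalid in general, and replace it with a nearly optimal one.
- We settle the depths $L\le3$, which that appendix excludes, for continuously differentiable models.

## II. Related Work

Zhang, Martens and Grosse [3] proved linear convergence of natural gradient descent from a full-rank condition and a stability condition on the Jacobian. Linear rates for damped block-diagonal updates were obtained for TENGraD [4] and for the mini-block Fisher method [5]. The proofs in [2] and [5] adapt that of [3], and similar assumptions are used in recent work on gradient-regularized natural gradients [6]. We retain from [2], [3] the splitting of a step into its linearization and a remainder.

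A second line of work treats the infinite-width limit. Karakida and Osawa [7] showed that the undamped block-diagonal update then multiplies the residual by $1-\eta L$, where $L$ is the depth. Our estimate of the linearized update is a damped version of their observation. Riedl, Spiliopoulos and Sirignano [8] obtain a related spectral rate for the limiting dynamics of a regularized Newton method.

Two further ideas are borrowed. Controlling the unsquared residual through its linearization is standard for inexact Newton methods [9]. Our induction invariant is the potential function that Oymak and Soltanolkotabi [10] introduced for gradient descent. Our contribution is to combine these ideas for the damped layer-wise update under the assumptions of [2]. No result from these papers is used as a premise.

## III. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For symmetric matrices, $\mathbf A\preceq\mathbf B$ means that $\mathbf B-\mathbf A$ is positive semidefinite.

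The parameter vector $\mathbf w\in\mathbb R^N$ is divided into $L$ layers. The differentiable map $\mathbf v:\mathbb R^N\to\mathbb R^M$ lists the outputs on the $M$ training inputs, and $\mathbf y\in\mathbb R^M$ lists the targets. The columns of $\mathbf J(\mathbf w)\in\mathbb R^{N\times M}$ are the gradients of the outputs. A subscript $k$ denotes evaluation at the iterate $\mathbf w_k$, and the residual is $\mathbf r_k=\mathbf v_k-\mathbf y$.

### B. Natural Gradient Method

The matrix $\mathbf J$ has one block of rows for each layer. Let $\tilde{\mathbf J}\in\mathbb R^{N\times ML}$ be the block-diagonal matrix with these blocks, and let $\mathbf K\in\mathbb R^{ML\times M}$ be a stack of $L$ identity matrices. Then

$$\mathbf J=\tilde{\mathbf J}\mathbf K,\qquad \mathbf K^{\mathrm T}\mathbf K=L\mathbf I .$$

The block-diagonal Fisher matrix is $\mathbf F=\tilde{\mathbf J}\tilde{\mathbf J}^{\mathrm T}/M$, and the Gram matrix is $\mathbf G=\tilde{\mathbf J}^{\mathrm T}\tilde{\mathbf J}$. With damping $\lambda>0$, the iteration analyzed in [2] is

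$$\mathbf w_{k+1}=\mathbf w_k-\frac{\eta}{M}(\mathbf F_k+\lambda\mathbf I)^{-1}\mathbf J_k\mathbf r_k. \tag{1}$$

As in the convergence section of [2], FNGD refers below to this full-batch iteration.

## IV. Convergence

Let $0<a\le b$ be the constants called $\lambda_{\min}$ and $\lambda_{\max}$ in [2], and put

$$\theta=\frac{b}{a+b}\in\left[\tfrac12,1\right).$$

**Assumption 1.** For every $k$, we have $a\mathbf I\preceq\mathbf G_k\preceq b\mathbf I$.

**Assumption 2.** We have $\|\mathbf J(\mathbf w)-\mathbf J_0\|\le a/(2\sqrt b)$ throughout the ball

$$\mathcal B=\Big\{\mathbf w:\ \|\mathbf w-\mathbf w_0\|\le\frac{\sqrt{bL}}{a}\|\mathbf r_0\|\Big\}.$$

Assumption 2 is that of [2]. Assumption 1 is weaker than its counterpart there, which also requires $\mathbf G_k$ to be independent of $k$. The condition $L\ge4$ below is imposed in the appendix of [2], whose threshold is negative for smaller $L$.

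**Theorem 1.** *Under Assumptions 1 and 2, with $L\ge4$, run (1) with $\lambda=a/M$ and*

$$0<\eta\le\eta_*:=\frac{2}{1+\theta L+\sqrt L/2}. \tag{2}$$

*Then, for every $k\ge0$,*

$$\|\mathbf v_k-\mathbf y\|^2\le(1-\eta)^{2k}\|\mathbf v_0-\mathbf y\|^2\le(1-\eta)^{k}\|\mathbf v_0-\mathbf y\|^2 .$$

The proof is in Appendix A. Since $1/L\le\eta_*\le1/2$, every $\eta\in(0,1/L]$ is admissible, whatever the values of $a$ and $b$.

The remaining depths are covered by the next statement, which is proved in Appendix B and is not needed for Theorem 1.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, $\lambda=a/M$, and $\mathbf J$ is continuous. For $L\in\{2,3\}$ and all sufficiently small $\eta>0$, we have $\|\mathbf r_k\|^2\le(1-\eta)^k\|\mathbf r_0\|^2$ for every $k$. For $L=1$, there is a model for which this fails for every $\eta>0$.*

## V. Setting of the Learning Rate

### A. A Linear Example

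Take $M=2$, give layer $l$ the parameters $\mathbf w^{(l)}\in\mathbb R^2$, and set

$$\mathbf v(\mathbf w)=\operatorname{diag}(\sqrt a,\sqrt b)\sum_{l=1}^L\mathbf w^{(l)} .$$

The Jacobian is constant and every block of $\mathbf G$ is $\operatorname{diag}(a,b)$, so both assumptions hold. For $\lambda=a/M$ and $\mathbf r_0=(0,1)^{\mathrm T}$, iteration (1) gives

$$\mathbf r_k=(1-\eta\theta L)^k\,\mathbf r_0. \tag{3}$$

Thus no valid threshold can reach $2/(\theta L)$. On the other hand, for $L\ge4$,

$$\frac{\eta_*}{2/(\theta L)}\ge\frac{L}{L+\sqrt L+2}\ge\frac12 ,$$

and the middle expression tends to $1$ as $L\to\infty$.

### B. Comparison with the Original Threshold

Theorem 1 of [2] is stated for a small enough learning rate $\eta\le\tilde\eta$. Its appendix supplies the value

$$\tilde\eta=\frac{L-\sqrt{2L}-1}{\big(L\sqrt{\theta/a}+\sqrt{2L}/2\big)^2}.$$

No proof can retain this value in general. For $L=8$ and $a=b=200$ it equals $25/48$, and at this learning rate (3) becomes $\mathbf r_k=(-13/12)^k\mathbf r_0$, which diverges.

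The cause is that [2] twice evaluates the norm of a symmetric positive definite matrix as the square root of its largest eigenvalue. With these two evaluations corrected, the calculation there gives

$$\eta_{\mathrm c}=\frac{L-\sqrt L-1}{h^2},\qquad h=\theta L+\frac{\sqrt L}{2}.$$

Theorem 1 covers all of this corrected range. Indeed, $h\ge L/2+1$ for $L\ge4$, so

$$\eta_{\mathrm c}\le\frac{2(h-1)}{h^2}<\frac{2}{h+1}=\eta_* .$$

It also covers the uncorrected range whenever $\theta a\le1$, and in particular whenever $\lambda_{\min}\le1$. In that case $\sqrt{\theta/a}\ge\theta$, and hence $\tilde\eta\le\eta_{\mathrm c}$.

## VI. Conclusion

Linear convergence of full-batch FNGD follows from a bound on the step length, a bound on the linearized residual, and one induction. The argument removes the constant-Gram hypothesis, improves the rate, and gives a nearly optimal range of learning rates. Like the original theorem, it does not address the sharing of coefficients between different mini-batches.

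## References

[1] S. Amari. Natural gradient works efficiently in learning. *Neural Computation*, 10(2):251–276, 1998.

[2] X. Ou, C. Zhu, X. Huang, and Y. Liu. Inverse-free fast natural gradient descent method for deep learning. arXiv:2403.03473, 2024.

[3] G. Zhang, J. Martens, and R. Grosse. Fast convergence of natural gradient descent for overparameterized neural networks. *NeurIPS*, 2019. arXiv:1905.10961.

[4] S. Soori, B. Can, B. Mu, M. Gürbüzbalaban, and M. Mehri Dehnavi. TENGraD: Time-efficient natural gradient descent with exact Fisher-block inversion. arXiv:2106.03947, 2021.

[5] A. Bahamou, D. Goldfarb, and Y. Ren. A mini-block Fisher method for deep neural networks. *AISTATS*, 2023. arXiv:2202.04124.

[6] S. P. Dash, H. Abdi, W. Pan, S. Kaski, and M. Sun. Gradient regularized natural gradients. arXiv:2601.18420, 2026.

[7] R. Karakida and K. Osawa. Understanding approximate Fisher information for fast convergence of natural gradient descent in wide neural networks. *NeurIPS*, 2020. arXiv:2010.00879.

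[8] K. Riedl, K. Spiliopoulos, and J. Sirignano. Convergence analysis of Newton's method for neural networks in the overparameterized limit. arXiv:2605.08352, 2026.

[9] R. S. Dembo, S. C. Eisenstat, and T. Steihaug. Inexact Newton methods. *SIAM Journal on Numerical Analysis*, 19(2):400–408, 1982.

[10] S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? *ICML*, 2019. arXiv:1812.10004.

## Appendix A. Proof of Theorem 1

Let $\mathbf z$ solve $(\mathbf G_k+a\mathbf I)\mathbf z=\mathbf K\mathbf r_k$. Multiplying by $\tilde{\mathbf J}_k$ gives $M(\mathbf F_k+\lambda\mathbf I)\tilde{\mathbf J}_k\mathbf z=\mathbf J_k\mathbf r_k$. So the step in (1) is

$$\mathbf s_k:=\mathbf w_{k+1}-\mathbf w_k=-\eta\tilde{\mathbf J}_k\mathbf z .$$

*Step length.* The inequality $4\langle\mathbf p,\mathbf q\rangle\le\|\mathbf p+\mathbf q\|^2$ gives

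$$4a\|\tilde{\mathbf J}_k\mathbf z\|^2=4\langle\mathbf G_k\mathbf z,a\mathbf z\rangle\le\|\mathbf K\mathbf r_k\|^2=L\|\mathbf r_k\|^2 .$$

With $c=\sqrt L/(2\sqrt a)$, this says that

$$\|\mathbf s_k\|\le\eta c\|\mathbf r_k\|. \tag{4}$$

*Linearized residual.* We have $\mathbf J_k^{\mathrm T}\mathbf s_k=-\eta\mathbf P\mathbf r_k$ for the symmetric matrix $\mathbf P=\mathbf K^{\mathrm T}\mathbf G_k(\mathbf G_k+a\mathbf I)^{-1}\mathbf K$. Since $\frac12\le\frac{t}{t+a}\le\theta$ for $t\in[a,b]$, we have $\frac L2\mathbf I\preceq\mathbf P\preceq\theta L\mathbf I$. Therefore

$$\|\mathbf r_k+\mathbf J_k^{\mathrm T}\mathbf s_k\|\le\max\{1-\eta L/2,\ \eta\theta L-1\}\,\|\mathbf r_k\|. \tag{5}$$

Both entries of the maximum are at most $1-\eta-\eta\sqrt L/2$, the first because $L\ge4$ and the second by (2).

*Induction.* We show that

$$\|\mathbf w_k-\mathbf w_0\|+c\|\mathbf r_k\|\le c\|\mathbf r_0\| \tag{6}$$

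for all $k$. This is trivial for $k=0$, so assume it for some $k$. By (4), (6) and $\eta\le1$, both $\mathbf w_k$ and $\mathbf w_{k+1}$ are within $c\|\mathbf r_0\|$ of $\mathbf w_0$. As $c\le\sqrt{bL}/a$, the segment joining them lies in $\mathcal B$. On this segment Assumption 2 gives $\|\mathbf J(\mathbf w)-\mathbf J_k\|\le a/\sqrt b\le\sqrt a$.

The mean value inequality for $\mathbf w\mapsto\mathbf v(\mathbf w)-\mathbf J_k^{\mathrm T}\mathbf w$, followed by (4) and (5), now yields

$$\|\mathbf r_{k+1}\|\le\|\mathbf r_k+\mathbf J_k^{\mathrm T}\mathbf s_k\|+\sqrt a\,\|\mathbf s_k\|\le(1-\eta)\|\mathbf r_k\|. \tag{7}$$

In passing from $k$ to $k+1$, the first term of (6) grows by at most $\eta c\|\mathbf r_k\|$, by (4). The second falls by at least that amount, by (7). Hence (6) holds for $k+1$.

Thus (7) holds for every $k$, and $\|\mathbf r_k\|\le(1-\eta)^k\|\mathbf r_0\|$. ∎

## Appendix B. Proof of Proposition 1

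Let $L\in\{2,3\}$. Inequalities (4) and (5) hold at every depth. By uniform continuity on $\mathcal B$, there is $\delta>0$ such that $\|\mathbf J(\mathbf w)-\mathbf J(\mathbf w')\|\le\sqrt a/2$ whenever $\mathbf w,\mathbf w'\in\mathcal B$ and $\|\mathbf w-\mathbf w'\|\le\delta$. Take $0<\eta\le1/L$ with $\eta c\|\mathbf r_0\|\le\delta$.

Repeat the induction with $2c$ in place of $c$ in (6). The segment from $\mathbf w_k$ to $\mathbf w_{k+1}$ still lies in $\mathcal B$, because $2c\le\sqrt{bL}/a$. The invariant gives $\|\mathbf r_k\|\le\|\mathbf r_0\|$, so $\|\mathbf s_k\|\le\delta$ by (4). In place of (7) we obtain

$$\|\mathbf r_{k+1}\|\le\Big(1-\frac{\eta L}{2}+\frac{\eta\sqrt L}{4}\Big)\|\mathbf r_k\|\le\Big(1-\frac{3\eta}{5}\Big)\|\mathbf r_k\| .$$

This preserves the invariant, since $2c\cdot3\eta/5\ge\eta c$. The claim follows because $(1-3\eta/5)^2\le1-\eta$ for $0<\eta\le1/2$.

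For $L=1$, take $a=b$ in (3). Then $\|\mathbf r_1\|^2=(1-\eta/2)^2\|\mathbf r_0\|^2>(1-\eta)\|\mathbf r_0\|^2$ for every $\eta>0$. ∎
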